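# The Cost of Superfluous Eigencomponents in Two-Feature Mixed Membership Models with Random Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian mixed membership models describe an observation as a convex combination of dependent latent features, whose joint covariance is represented by $M$ eigencomponents. The effect of $M$ on the recovery of this covariance is determined for two features in $\mathbb R^P$, with known means, known noise variance and a known, nondegenerate design of $N$ memberships. The true covariance has rank $m<P$, a uniformly random range, and nonzero eigenvalues bounded above and below by powers of $P$. With high probability, and up to polynomial factors in $P$, honest confidence sets attain diameter $N^{-1/2}$ at the truth when $M$ is $m$ or $m+1$. For every $M\ge m+2$, the optimal diameter is $\min\{1,2^{m/(P-m)}N^{-1/2}\}$. Two superfluous eigencomponents therefore raise the required sample size to $4^{m/(P-m)}$, which is exponential in $P$ when $P-m$ is bounded. For independent, identically distributed Gaussian loadings with $P-m=o(P)$, the saturated model incurs a constant relative error at any strictly smaller exponential order of the sample size, up to a factor $P$.

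## 1 Introduction

Mixed membership models allow an observation to share the characteristics of several clusters. For continuous data, Heller et al. (2008) combine the natural parameters of the clusters, while Marco et al. (2022) take a convex combination of dependent Gaussian *features*. The second construction owes its flexibility to the cross-covariances between features, which are represented by $M$ eigencomponents. Marco et al. (2022, Lemma 2.2) prove weak posterior consistency for the saturated model with known memberships, and interpret this as recovery of the covariance structure. They regard the choice of $M$ mainly as a matter of computational budget.

Weak consistency concerns the law of the observations, and that law involves only the symmetric part of each cross-covariance. The skew-symmetric part has to be inferred from positive semidefiniteness and from the bound $M$ on the rank. This manuscript asks how far consistency can be strengthened to a finite-sample guarantee for the whole joint covariance. We consider random loadings, as in the simulations of Marco et al. (2022), so the answer does not depend on specially constructed parameters.

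Recent theory for continuous mixed membership has other targets. Qing (2026) studies recovery of the memberships. Dharmawan and Chin (2026) give lower bounds for distinguishing graded from hard membership, with scalar observations and independent features. With known memberships, the model is a covariance regression in the sense of Hoff and Niu (2012), and identifying its parameter amounts to factoring a matrix polynomial. The set of factorizations has been studied by Chua et al. (2017), Blekherman et al. (2019) and Hanselka and Sinn (2019). Generic tall factors have no zeros, which makes them essentially unique (Anderson and Deistler, 2008). These results do not quantify stability.

The closest quantitative results that we know come from control theory. They include exponential control energy for networks with few inputs (Pasqualetti et al., 2014) and constructed linear systems that need exponentially many samples to learn (Tsiamis and Pappas, 2021). Neither treats this model or the effect of the fitted rank.

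For two features and a true covariance of rank $m<P$ with random range, we prove that (i) one superfluous eigencomponent has at most polynomial cost, (ii) two superfluous eigencomponents require $4^{m/(P-m)}$ observations for honest inference, and (iii) further eigencomponents add nothing to this cost. All three statements hold up to polynomial factors in $P$. Section 2 gives the assumptions and the stability theorems. Section 3 converts them into sample sizes, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

## 2 Mixed Membership Models with Two Dependent Features

### 2.1 Sampling Model and Assumptions

Let the two features take values in $\mathbb R^P$ and have joint covariance
$$\Sigma=\begin{pmatrix}\Sigma_{11}&\Sigma_{12}\\ \Sigma_{21}&\Sigma_{22}\end{pmatrix}=\Phi\Phi',\qquad \Phi\in\mathbb R^{2P\times M}.$$
For $z=(z_1,z_2)$, put $Q_\Sigma(z)=\sum_{k,l}z_kz_l\Sigma_{kl}$. Given memberships $\mathbf z_i=(Z_{i1},Z_{i2})$ in the simplex, the observations are independent, with
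$$\mathbf y_i\sim\mathcal N\left(Z_{i1}\nu_1+Z_{i2}\nu_2,\;Q_\Sigma(\mathbf z_i)+\sigma^2I_P\right),\qquad i=1,\dots,N.$$
The model is *saturated* when $M=2P$.

In the saturated model, $(\Sigma,\sigma^2)$ and $(\Sigma+t\mathbf 1\mathbf 1'\otimes I_P,\sigma^2-t)$ give the same law for $0<t<\sigma^2$. We remove this ambiguity by treating every parameter except $\Sigma$ as known. Doing so only strengthens the lower bounds.

**Assumption 1.** *The memberships, the means and $\sigma^2>0$ are known. After centering and rescaling, $\nu_1=\nu_2=0$ and $\sigma^2=1$.*

**Assumption 2.** *The true covariance $\Sigma_0$ has rank $m$, where $1\le m<P$. Its range $U$ is a uniformly random $m$-dimensional subspace of $\mathbb R^{2P}$. Its nonzero eigenvalues lie in $[P^{-c_0},P^{c_0}]$ for a fixed $c_0\ge1$.*

The range is uniform whenever the columns of the true loading matrix are independent, centered, isotropic Gaussian vectors. Their variances may differ. Throughout, we write
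$$r=P-m,\qquad \kappa=2^{m/r}.$$

### 2.2 Identifiability and Stability

Let $\|\cdot\|$ denote the operator norm and $|\cdot|$ the Euclidean norm. We measure the observable discrepancy between two covariances by
$$D(\Sigma,\Sigma_0)=\sup_{z\in\mathbb R^2,\ |z|=1}\|Q_\Sigma(z)-Q_{\Sigma_0}(z)\|.$$
Our main result determines the modulus of continuity of $\Sigma$ with respect to $D$, in the sense of Donoho and Liu (1991).

**Theorem 2.1.** *Under Assumption 2, there is a constant $C=C(c_0)$ such that the following hold with probability at least $1-1/P$ over $U$.*

*(a) Every $\Sigma\succeq0$ of rank at most $m+1$ satisfies $\|\Sigma-\Sigma_0\|\le P^C D(\Sigma,\Sigma_0)$.*

*(b) Every $\Sigma\succeq0$ satisfies $\|\Sigma-\Sigma_0\|\le P^C\kappa\,D(\Sigma,\Sigma_0)$.*

*(c) For every $\epsilon\in(0,1]$, there are $b\in\mathbb R^{2P}$ with $|b|^2=\epsilon$ and $\Sigma_1\succeq0$ of rank at most $m+2$ such that*
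$$Q_{\Sigma_1}=Q_{\Sigma_0+bb'},\qquad \|\Sigma_1-\Sigma_0\|\ge P^{-C}\min\{1,\kappa\epsilon\}.$$
*In particular, $D(\Sigma_1,\Sigma_0)\le\epsilon$.*

By part (b), $\Sigma_0$ is identifiable even in the saturated model. By part (c), a perturbation of size $1/\kappa$ already makes it observationally equivalent to a covariance at distance at least $P^{-C}$.

The following heuristic, which is not used in the proofs, explains why the transition occurs at two components. Let $r=1$. An extra component then corresponds to a binary form of degree $P$, and to leading order it contributes the square of that form to $\det Q_\Sigma(z)$. A single square is small only if the form is small, but two squares can cancel. The real and imaginary parts of $(z_1+\mathrm iz_2)^P$ have squares that reach $2^{P-2}$ in modulus on complex unit vectors. The sum of these squares is $(z_1^2+z_2^2)^P$, which has modulus at most one there.

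### 2.3 Ambiguity of Constant Relative Size

The separation in Theorem 2.1(c) is an inverse power of $P$. In the saturated model it can be made a constant fraction of the Frobenius norm. This is the scale on which Marco et al. (2022) report errors.

**Theorem 2.2.** *Let $\Sigma_0=\Phi_0\Phi_0'$, where $\Phi_0\in\mathbb R^{2P\times m}$ has independent $\mathcal N(0,1/P)$ entries. Let $P\to\infty$ with $1\le r=o(P)$, and fix $\gamma\in(0,1)$. There is $c_\gamma>0$ such that, with probability tending to one, some $\Sigma_1\succeq0$ satisfies*
$$Q_{\Sigma_1}(z)=Q_{\Sigma_0}(z)+\kappa^{-\gamma}|z|^2I_P\qquad(z\in\mathbb R^2)$$
*and*
$$\|\Sigma_1-\Sigma_0\|_F\ge c_\gamma\max\{\|\Sigma_0\|_F,\|\Sigma_1\|_F\}.$$

## 3 Sample Size and the Number of Eigencomponents

Let $\mathcal S_M$ be the set of positive semidefinite $2P\times2P$ matrices with rank at most $M$ and norm at most $4P^{c_0}$. A confidence set $\mathcal C\subseteq\mathcal S_M$ is *honest* if $\mathbb P_\Sigma(\Sigma\in\mathcal C)\ge0.9$ for all $\Sigma\in\mathcal S_M$. Diameters are measured in operator norm. The upper bounds need a condition on the design.

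**Assumption 3.** *With $q_i=(Z_{i1}^2,Z_{i1}Z_{i2},Z_{i2}^2)'$, we have $N^{-1}\sum_iq_iq_i'\succeq\rho I_3$ for some $\rho>0$.*

**Theorem 3.1.** *Suppose Assumption 1 holds. For parts (a) and (b), suppose also that Assumption 2 holds, that $U$ lies in the event of Theorem 2.1, and that $m\le M\le2P$. There is $C=C(c_0)$ with the following properties.*

*(a) Under Assumption 3, there is an honest confidence set, constructed without knowledge of $\Sigma_0$, whose diameter is at most*
$$\frac{P^C}{\sqrt{\rho N}}\quad\text{if }M\le m+1,\qquad\qquad \frac{P^C\kappa}{\sqrt{\rho N}}\quad\text{if }M\ge m+2,$$
*with $\mathbb P_{\Sigma_0}$-probability at least $0.9$.*

*(b) Let $M\ge m+2$ and $\Delta=P^{-C}\min\{1,\kappa/\sqrt N\}$. For any design, every honest confidence set has diameter at least $\Delta$ with $\mathbb P_{\Sigma_0}$-probability at least $0.4$. There is also $\Sigma_1\in\mathcal S_M$ such that every estimator has error at least $\Delta/2$ with probability at least $0.3$ at one of $\Sigma_0,\Sigma_1$.*

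*(c) In the setting and on the event of Theorem 2.2, let $N\le4^{\gamma m/r}/P$. For any design, every estimator has relative Frobenius error at least $c_\gamma/2$ with probability at least $0.3$ at one of $\Sigma_0,\Sigma_1$.*

For fixed $\rho$, the sample size needed to certify a sufficiently small inverse polynomial accuracy is thus polynomial in $P$ when $M\le m+1$. When $M\ge m+2$ it is $4^{m/(P-m)}$, up to polynomial factors.

## 4 Discussion

The number of eigencomponents can have a large statistical effect. When $m=P-1$, fitting $P$ components permits inference from polynomially many observations, while fitting $P+1$ components requires $4^{P+O(\log P)}$ of them. When $m/(P-m)=O(\log P)$, even the saturated model has polynomial cost. This supports the practice of Marco et al. (2022) when there are few components and the loadings are isotropic.

A large ambient dimension does not by itself give protection. The pairs in our lower bounds can be embedded in any higher dimension without changing their statistical distance, and $P$ is then the dimension spanned by the loadings. The lower bounds also hold when the memberships are drawn independently of the features and hidden, because they hold for every design.

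We do not claim that the shrinkage posterior of Marco et al. (2022) is inaccurate at $\Sigma_0$. A procedure that favors low rank may be accurate there. Below the stated sample size it must then be inaccurate at $\Sigma_1$, and its credible sets cannot be both small at $\Sigma_0$ and honest. We have not optimized $C$, so the theorems give no numerical verdict on a particular case study. Random loadings with three or more features remain open.

---

# Supplementary Material

Section S.1 proves three lemmas on random matrix pencils. Sections S.2 to S.4 prove the three parts of Theorem 2.1. Sections S.5 and S.6 prove Theorems 2.2 and 3.1.

## S Proofs

### S.1 Notation and Auxiliary Lemmas

We write $x\lesssim y$ if $x\le P^Cy$ with $C$ depending only on $c_0$, and $x\asymp y$ if this holds in both directions. **These symbols hide polynomial factors in $P$.** Since $P\ge2$, they also hide constants. An event has *high probability* if it fails with probability at most $1/(100P)$. Fewer than 100 such events are used.

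A prime denotes the transpose, a star the conjugate transpose, and a dot the derivative.

For a vector or matrix $F$ made of two stacked blocks $F_1,F_2$, put $F(z)=z_1F_1+z_2F_2$. Thus $Q_{FF'}(z)=F(z)F(z)'$. With $\zeta=(1,\mathrm i)'/2$, define
$$z(w)=\zeta+w\bar\zeta,\qquad F[w]=F(z(w)),\qquad \varrho(w)=|z(w)|=\sqrt{(1+|w|^2)/2}.$$
We have $z(e^{2\mathrm i\theta})=e^{\mathrm i\theta}(\cos\theta,\sin\theta)'$, so the unit circle represents the real directions. Also $\overline{z(w)}=\bar w\,z(1/\bar w)$. Each affine function $u+w\tilde u$ equals $\xi[w]$ for exactly one vector $\xi$. This vector satisfies $|\xi|^2=2|u|^2+2|\tilde u|^2$, and it is real exactly when $\tilde u=\bar u$.

Evaluating $Q_\Sigma-Q_{\Sigma_0}$ at $(1,0)$, $(0,1)$ and $(1,\pm1)/\sqrt2$ gives
$$\Sigma-\Sigma_0=E+\begin{pmatrix}0&S\\-S&0\end{pmatrix},\qquad S'=-S,\qquad\|E\|\le2D(\Sigma,\Sigma_0).\tag{1}$$
Hence $\|Q_\Sigma(z)-Q_{\Sigma_0}(z)\|\le2|z|^2D(\Sigma,\Sigma_0)$ for complex $z$ as well.

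We realize $U$ as the range of a standard Gaussian matrix $A\in\mathbb R^{2P\times m}$, and write
$$A[w]=B+w\bar B=\begin{pmatrix}G[w]\\H[w]\end{pmatrix},\qquad G[w]=G_0+w\bar G_0.$$
Here $G[w]$ is $m\times m$, $H[w]$ is $r\times m$, and $G$ and $H$ are independent. With high probability $\|A\|\lesssim1$. Let $\Pi$ be the orthogonal projection onto $U^\perp$, extended to complex vectors, and put $p(w)=\det G[w]/\sqrt{m!}$.

**Lemma S.1.** *With high probability over $G$, the following hold.*

1. *For all $w$, $|p(w)|\lesssim\varrho(w)^m$ and $\|\operatorname{adj}G[w]\|\lesssim\sqrt{m!}\,\varrho(w)^{m-1}$. For $w\in\{0,1,-1\}$, $\|G[w]^{-1}\|\lesssim1$. Moreover, $\int_{|w|=1}|p|^{-3/4}|dw|\lesssim1$.*
2. *The polynomial $p$ has $m$ simple zeros $\lambda_j$, and $\lambda\mapsto1/\bar\lambda$ permutes them. They satisfy $|\lambda_j|\asymp1$ and $|\dot p(\lambda_j)|\asymp\varrho(\lambda_j)^m$. The points $\lambda_1,\dots,\lambda_m,1,-1$ have mutual distances $\gtrsim1$. Either $|\lambda_j|=1$ or $\big|1-|\lambda_j|\big|\gtrsim1$.*
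3. *There are matrices $X=(x_j)$ and $\Psi=(\psi_j)$ with $|x_j|=1$, $\Psi'G[w]X=\operatorname{diag}(w-\lambda_j)$, and $\|X^{\pm1}\|,\|\Psi^{\pm1}\|\lesssim1$.*

*Proof.* With high probability $\|G_0\|\lesssim1$. For a complex unit vector $z$, the entries of $G(z)$ are independent and centered, with second absolute moment one. Thus $\mathbb E|\det G(z)|^2=m!$.

A form $f$ of degree $m$ on $\mathbb C^2$ satisfies $\sup|f|^2\le(m+1)\int|f|^2$ on the unit sphere with its uniform probability measure. Indeed, by unitary invariance, the reproducing kernel has constant diagonal $m+1$. Applying this and Markov's inequality to the determinant and to the minors of order $m-1$ gives the first two bounds.

Next we bound negative moments. As a real Gaussian vector, a column of $G[w]/\varrho(w)$ has covariance eigenvalues
$$\mu_\pm=\frac{(1\pm|w|)^2}{2(1+|w|^2)}\le1.$$
Let $T_j$ be the squared length of its projection on a fixed complex subspace of dimension $j$. Then $T_j$ is a weighted sum of $2j$ independent $\chi_1^2$ variables, with weights in $[\mu_-,1]$ that sum to $j$. Concavity of the logarithm gives $\mathbb Ee^{-tT_j}\le(1+2t)^{-j/2}$. Integrating against $t^{q-1}dt$, we obtain
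$$\mathbb ET_j^{-q}\le\mathbb E(\chi_j^2)^{-q}\le j^{-q}(1+c_q/j)\qquad(0<q<j/2).$$
In addition, $\mathbb ET_1^{-3/4}\le\mu_-^{-3/4}\mathbb E(\chi_2^2)^{-3/4}$.

The modulus of a determinant is the product of the distances of each column from the span of the preceding columns. Successive conditioning, with $q=3/8$ and $q=3/4$, therefore gives
$$\mathbb E\left(|p(w)|/\varrho(w)^m\right)^{-3/4}\lesssim1,\qquad \mathbb E\left(|p(w)|/\varrho(w)^m\right)^{-3/2}\lesssim\mu_-^{-3/4}.$$
Consequently, with high probability, $|p(w)|\gtrsim\varrho(w)^m$ at $w=0,\pm1$, and
$$J_1=\int_{|w|=1}|p|^{-3/4}|dw|\lesssim1,\qquad J_2=\int_{|w|\le2}\big|1-|w|\big|^{3/2}\left(|p|/\varrho^m\right)^{-3/2}d^2w\lesssim1.$$
Part 1 follows by Cramer's rule.

The zeros of $p$ are the eigenvalues of $-\bar G_0^{-1}G_0$. Part 1 gives $|\lambda_j|\asymp1$ and $|\lambda_j\mp1|\gtrsim1$. We have $p(w)=w^m\overline{p(1/\bar w)}$ and $\varrho(w)=|w|\varrho(1/\bar w)$, so it suffices to study a zero $\lambda$ with $|\lambda|\le1$.

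Put $\tilde p=p/\varrho(\lambda)^m$. On the disc $|w-\lambda|\le1/m$, the ratio $\varrho(w)^m/\varrho(\lambda)^m$ lies between absolute constants, so $|\tilde p|\lesssim1$. Cauchy's estimate and the maximum principle give, on this disc,
$$|\dot{\tilde p}(\lambda)|\lesssim1,\qquad|\tilde p(w)-\dot{\tilde p}(\lambda)(w-\lambda)|\lesssim|w-\lambda|^2.\tag{2}$$

Suppose that $|\dot{\tilde p}(\lambda)|\le\eta\le1/(4m)$ with $\eta>0$, and put $t=\max\{\eta,1-|\lambda|\}$. If $t\le1/(4m)$, an arc of the unit circle of length $t$ lies within $2t$ of $\lambda$. On this arc $|p|\lesssim t^2$, so $J_1\gtrsim t^{-1/2}$. In either case $t\gtrsim1$.

On the disc $|w-\lambda|\le\eta$ we have $|\tilde p|\lesssim\eta^2$, and on a fixed fraction of it $\big|1-|w|\big|\ge t/2$. Hence $J_2\gtrsim t^{3/2}\eta^{-1}$, which forces $\eta\gtrsim1$. We conclude that $|\dot{\tilde p}(\lambda)|\gtrsim1$.

By (2), every other zero is at distance $\gtrsim1$ from $\lambda$. Applying this to the zero $1/\bar\lambda$ completes part 2.

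For part 3, let $X$ consist of unit eigenvectors of $-\bar G_0^{-1}G_0$, and put $\Psi'=(\bar G_0X)^{-1}$. Then $G[w]^{-1}=\sum_jx_j\psi_j'/(w-\lambda_j)$. Taking residues gives
$$|\psi_j|=\frac{\|\operatorname{adj}G[\lambda_j]\|}{\sqrt{m!}\,|\dot p(\lambda_j)|}\lesssim1.$$
The identities $X^{-1}=\Psi'\bar G_0$ and $(\Psi')^{-1}=\bar G_0X$ give the remaining bounds. ∎

Let $\bar\jmath$ denote the index of $1/\bar\lambda_j$. Since $G$ is real, $x_{\bar\jmath}$ and $\psi_{\bar\jmath}$ are multiples of $\bar x_j$ and $\bar\psi_j$. Define
$$c_j=H[\lambda_j]x_j\in\mathbb C^r,\qquad R_*=2m\max_j|\lambda_j|,$$
so that $2\le R_*\lesssim1$. For $R\in\{1,R_*\}$ and $|\lambda_i|<R$, put
$$\beta_j(w)=\frac{R(w-\lambda_j)}{R^2-\bar\lambda_jw},\qquad\Gamma_i(R)=\prod_{j\ne i,\ |\lambda_j|<R}|\beta_j(\lambda_i)|.$$

The next lemma supplies the exponent $1/r$ in both the upper and the lower bound. It combines the matrix products of Potapov (1955) with a leave-one-out argument, a standard device for smallest singular values (Rudelson and Vershynin, 2008).

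**Lemma S.2.** *Fix $G$ as in Lemma S.1. With high probability over $H$, we have $|c_j|\asymp1$ for all $j$, and the following holds. For each $R\in\{1,R_*\}$ and each $i$ with $|\lambda_i|<R$, there is a $\mathbb C^r$-valued function $f$, holomorphic on $|w|\le R$ and satisfying $|f|\le1$ there, such that*
$$f(\lambda_j)'c_j=0\quad(j\ne i,\ |\lambda_j|<R),\qquad|f(\lambda_i)'c_i|\gtrsim\Gamma_i(R)^{1/r}.$$

*Proof.* Let $\mathcal I$ be the set of indices $j\notin\{i,\bar\imath\}$ with $|\lambda_j|<R$. Start with $\Theta=I_r$. For each $j\in\mathcal I$ in turn, choose a rank-one orthogonal projection $\pi$ with $c_j'\Theta(\lambda_j)(I-\pi)=0$, and replace $\Theta$ by $\Theta(I-\pi+\beta_j\pi)$.

The final $\Theta$ has norm at most one on the disc. It satisfies $c_j'\Theta(\lambda_j)=0$ for $j\in\mathcal I$, and $\det\Theta=\prod_{j\in\mathcal I}\beta_j$. The largest singular value is at least the geometric mean of the singular values, so some unit vector $e$ has $|\Theta(\lambda_i)e|\ge\Gamma_i(R)^{1/r}$.

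Take $f=\Theta e$. If $\bar\imath\ne i$ and $|\lambda_{\bar\imath}|<R$, multiply $f$ by $\beta_{\bar\imath}$, noting that $|\beta_{\bar\imath}(\lambda_i)|\gtrsim1$. Then $f$ has the required zeros and $|f(\lambda_i)|\gtrsim\Gamma_i(R)^{1/r}$. It depends on $H$ only through the $c_j$ with $j\notin\{i,\bar\imath\}$.

Condition on these $c_j$, and put $u=f(\lambda_i)/|f(\lambda_i)|$. Let $\ell'$ be the $i$th row of $X^{-1}$. Both $\ell'$ and $\bar\ell'$ annihilate $x_j$ for $j\notin\{i,\bar\imath\}$, and hence so do the real and imaginary parts of $\bar u\ell'$. Since $u'(\bar u\ell')x_i=1$, one of these two real matrices, say $T$, satisfies $|u'Tx_i|\ge1/2$. Also $\|T\|_F\lesssim1$.

One coordinate of $z(\lambda_i)$ has modulus at least $1/2$. Adding $T$ to the corresponding block of $H$ leaves the conditioning variables unchanged, and moves $u'c_i$ by at least $1/4$. The conditional law of $H$ is standard Gaussian on an affine subspace containing this direction. Therefore the real or the imaginary part of $u'c_i$ has conditional standard deviation $\gtrsim1$, and $\mathbb P(|u'c_i|\le t)\lesssim t$.

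The same argument with a fixed unit vector $u$ bounds each $|c_j|$ from below, and the upper bound follows from $\|H\|\lesssim1$. A union bound over at most $3m$ events completes the proof. ∎

Through Section S.4 we work on the intersection of the events above, which has probability at least $1-1/P$. On it, all singular values of $A$ and of $B$ are $\asymp1$. We can therefore write $\Sigma_0=\Phi_0\Phi_0'$ with $\Phi_0=AT_0$ and $\|T_0^{\pm1}\|\lesssim1$.

Call $(w,v)$ a *null pair* if $v'A[w]=0$. Let $\mathcal V$ consist of the following null pairs:

- $(\lambda_j,v_j)$, where $v_j'=(\psi_j',0)$;
- $(\pm1,v_l^\pm)$, where $(v_l^\pm)'$ is the $l$th row of $(-H[\pm1]G[\pm1]^{-1},I_r)$.

All of these satisfy $|w|,|v|\lesssim1$. We write $\xi^G[w]$ and $\xi^H[w]$ for the first $m$ and the last $r$ coordinates of $\xi[w]$.

**Lemma S.3.**

1. *Every $\xi\in\mathbb C^{2P}$ satisfies $|\Pi\xi|\lesssim\max_{(w,v)\in\mathcal V}|v'\xi[w]|$.*
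2. *Every real symmetric $\Sigma$ satisfies $\|\Sigma-\Sigma_0\|\lesssim D(\Sigma,\Sigma_0)+\|\Pi\Sigma\Pi\|$.*
3. *For $(w,v)\in\mathcal V$, the smallest singular value of $A[w]$ is $\gtrsim1$.*
4. *If $\xi[w]=u$ for all $w$, or $\xi[w]=wu$ for all $w$, then $|\Pi\xi|\asymp|u|$.*

*Proof.* For part 1, subtracting a vector $Ax$ from $\xi$ changes neither side. Since $\bar G_0$ is invertible, we may assume that $\xi^G[w]$ is constant. The pairs $(\lambda_j,v_j)$ bound this constant, because $\|\Psi^{-1}\|\lesssim1$. The remaining pairs then bound $\xi^H[\pm1]$, and hence $\xi$.

For part 2, let $K$ be the last matrix in (1). If $(w,v)$ is a null pair, then $\Pi$ fixes $z(w)\otimes v$. For two pairs in $\mathcal V$, it follows that
$$\tfrac12|w-\tilde w|\,|v'S\tilde v|=\left|(z(w)\otimes v)'K(z(\tilde w)\otimes\tilde v)\right|\lesssim\|\Pi K\Pi\|.$$
Put $V_\pm=(v_1,\dots,v_m,v_1^\pm,\dots,v_r^\pm)$. Each entry of $V_+'SV_-$ either has the form $v_j'Sv_j=0$ or involves two points with $|w-\tilde w|\gtrsim1$. The matrices $V_\pm$ are block triangular with diagonal blocks $\Psi$ and $I_r$, so $\|V_\pm^{-1}\|\lesssim1$. Hence $\|S\|\lesssim\|\Pi K\Pi\|$. The claim follows from (1) and $\Pi\Sigma_0=0$.

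Part 3 is immediate at $w=\pm1$. At $w=\lambda_j$, write $x=\sum_lt_lx_l$. Lemma S.1 gives $|t_l|\lesssim|G[\lambda_j]x|$ for $l\ne j$. Since $|c_j|\gtrsim1$, the last $r$ rows then give $|t_j|\lesssim|A[\lambda_j]x|$.

In the first case of part 4, $|\xi-Ax|^2=2|u-Bx|^2+2|\bar Bx|^2\gtrsim|u|^2$ for every $x$. The second case is symmetric, and $|\Pi\xi|\le\sqrt2|u|$ in both. ∎

### S.2 Proof of Theorem 2.1(a)

Write $D=D(\Sigma,\Sigma_0)$. Positive semidefiniteness gives
$$\|\Sigma\|\le\|\Sigma_{11}\|+\|\Sigma_{22}\|\le2\|\Sigma_0\|+2D.\tag{3}$$
The claim is therefore trivial if $D$ exceeds a fixed negative power of $P$, and we may assume that $D$ is below a suitable such power.

Write $\Sigma=FF'$, where $F$ has $m+1$ columns, and fix $(w,v)\in\mathcal V$. By Lemma S.3(3), there is a matrix $V$ with $\Phi_0[w]'V=I_m$ and $\|V\|\lesssim1$. Put $L=F[w]'V$ and $h=F[w]'v$. Then $\|L\|\lesssim1$. Comparing $Q_\Sigma$ with $Q_{\Sigma_0}$ at $z(w)$ gives
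$$\|L'L-I_m\|\lesssim D,\qquad|L'h|\lesssim D,\qquad|h'h|\lesssim D.$$

The matrix $I_{m+1}-L(L'L)^{-1}L'$ is complex symmetric and has rank one. This is where the bound $m+1$ on the rank is used. The matrix thus equals $gg'$ for a vector with $|g|\lesssim1$. We have
$$h=L(L'L)^{-1}L'h+g\,(g'h),\qquad(g'h)^2=h'h-h'L(L'L)^{-1}L'h,$$
so $|h|^2\lesssim D$. Applying Lemma S.3(1) to the columns of $F$ gives $\|\Pi\Sigma\Pi\|\lesssim D$. Lemma S.3(2) completes the proof. ∎

### S.3 Proof of Theorem 2.1(b)

Again write $D=D(\Sigma,\Sigma_0)$. Let $\xi$ be a column of a real square matrix $F$ with $FF'=\Sigma$. By Lemma S.3(1) and (2), it suffices to show that $|v'\xi[w]|^2\lesssim\kappa D$ for $(w,v)\in\mathcal V$.

For real $z$ we have $\xi(z)\xi(z)'\preceq Q_\Sigma(z)$. Hence every null pair with $|w|=1$ satisfies
$$|v'\xi[w]|^2\le D|v|^2.\tag{4}$$
It remains to bound $\alpha_i=v_i'\xi[\lambda_i]$ when $|\lambda_i|\ne1$. Since $\xi$ is real, $|\alpha_i|\asymp|\alpha_{\bar\imath}|$, so we may assume that $|\lambda_i|<1$.

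Consider the vector polynomial
$$s(w)=p(w)\left(\xi^H[w]-H[w]G[w]^{-1}\xi^G[w]\right).$$
On the unit circle, the rows of $p(w)(-H[w]G[w]^{-1},I_r)$ have norm $\lesssim1$ and annihilate $A[w]$. By (4), $|s|\lesssim\sqrt D$ there. At the zeros of $p$ we have $s(\lambda_j)=-\dot p(\lambda_j)\alpha_jc_j$.

Take $f$ from Lemma S.2 with $R=1$, and write $\Gamma=\Gamma_i(1)$. The scalar function $f(w)'s(w)$ vanishes at every $\lambda_j\ne\lambda_i$ in the open unit disc. Dividing it by the corresponding factors $\beta_j$ and applying the maximum principle gives
$$|\dot p(\lambda_i)|\,|\alpha_i|\,\Gamma^{1/r}\lesssim\Gamma\sqrt D.\tag{5}$$

The polynomial $p_0=p/\prod_{|\lambda_j|<1}\beta_j$ has no zeros in the open disc, and $|p_0|=|p|$ on the circle. Thus $\log|p_0(\lambda_i)|$ is the Poisson integral of $\log|p|$. By Jensen's inequality,
$$|p_0(\lambda_i)|^{-3/4}\le\frac{J_1}{\pi(1-|\lambda_i|)}\lesssim1.$$
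Since $|\dot p(\lambda_i)|=|p_0(\lambda_i)|\,\Gamma/(1-|\lambda_i|^2)$, it follows that $\Gamma\lesssim|\dot p(\lambda_i)|$. Substituting in (5), we obtain
$$|\alpha_i|\lesssim|\dot p(\lambda_i)|^{-1/r}\sqrt D\lesssim\varrho(\lambda_i)^{-m/r}\sqrt D\le\sqrt{\kappa D},$$
because $\varrho\ge2^{-1/2}$. ∎

### S.4 Proof of Theorem 2.1(c)

We first find a chain of vectors whose ends are much larger than its middle. We then move a small perturbation along this chain without changing the observable covariance. Let $2n$ be the largest even integer strictly below $m/r$, so that $0<m/r-2n\le2$.

**Step 1: a growing chain.** Consider vectors $t_{-n},\dots,t_n\in\mathbb C^m$ with
$$Bt_l+\bar Bt_{l+1}=0\qquad(-n\le l<n).\tag{6}$$
The first $m$ rows of (6) say that $t_l=\sum_j\alpha_j\lambda_j^{l+n}x_j$ for some coefficients $\alpha_j$. The last $r$ rows then say that
$$\sum_j\alpha_j\lambda_j^lc_j=0\qquad(0\le l<2n).\tag{7}$$
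These are $2nr<m$ equations, so there is a nonzero solution. The map $(t_l)\mapsto(\bar t_{-l})$ is an antilinear involution of the solution space. We can therefore choose a nonzero solution with $t_{-l}=\bar t_l$. In particular, $t_0$ is real and nonzero.

By (7),
$$\sum_j\frac{\alpha_jc_j}{w-\lambda_j}=w^{-2n}\sum_j\frac{\alpha_j\lambda_j^{2n}c_j}{w-\lambda_j}.$$
On $|w|=R_*$, the right side has norm $\lesssim R_*^{-2n}|t_n|$. Pair both sides with the function $f$ of Lemma S.2 and integrate around this circle. Only the residue at $\lambda_i$ survives, so
$$|\alpha_i|\,\Gamma_i(R_*)^{1/r}\lesssim R_*^{-2n}|t_n|.$$

The leading coefficient of $p$ has modulus $|p(0)|\lesssim2^{-m/2}$. Also $|R_*^2-\bar\lambda_j\lambda_i|\le R_*^2(1+1/(4m^2))$. Hence
$$\Gamma_i(R_*)\gtrsim R_*^{-m}\frac{|\dot p(\lambda_i)|}{|p(0)|}\gtrsim R_*^{-m}(1+|\lambda_i|^2)^{m/2}.$$
Since $R_*^{m/r-2n}\lesssim1$, we get $|\alpha_i|\lesssim(1+|\lambda_i|^2)^{-n}|t_n|$. The inequality $|\lambda|/(1+|\lambda|^2)\le1/2$ now gives $|t_0|\lesssim2^{-n}|t_n|$.

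Define a real vector $b$ by $b[w]=\mathrm iBt_0-\mathrm iw\bar Bt_0$. Rescale the chain by a positive number so that $|b|^2=\epsilon$. Since $4^n\ge\kappa/4$,
$$|t_n|^2\gtrsim\kappa\epsilon.\tag{8}$$

**Step 2: two consequences of the chain relation.** Let $\xi_l$ be the vector for which $\xi_l[w]$ is the constant $u_l=Bt_l$. By Lemma S.3(4), $|\Pi\xi_l|\asymp|t_l|$. From (6) and the definition of $b$,
$$u_l-wu_{l-1}=A[w]t_l\quad(-n<l\le n),\qquad b=2\mathrm i\xi_0-\mathrm iAt_0.\tag{9}$$

Put $F_0=(\Phi_0,b,0)\in\mathbb R^{2P\times(m+2)}$. By (9), $b[w]-2\mathrm iw^nu_{-n}$ is a polynomial combination of the columns of $\Phi_0[w]$. Therefore every minor of order $m+1$ of $F_0[w]$ is divisible by $w^n$.

Next, suppose that a vector $\xi$ satisfies $\xi[w]=\Phi_0[w]x(w)+\phi(w)b[w]$, where $x$ is a Laurent polynomial and $\phi=\sum_{|l|\le n}\phi_lw^l$. We claim that
$$\Pi\xi=2\mathrm i\sum_l\phi_l\,\Pi\xi_l.\tag{10}$$
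By (9), $(\xi-2\mathrm i\sum_l\phi_l\xi_l)[w]=A[w]\tilde x(w)$ for a Laurent polynomial $\tilde x$. The left side is affine in $w$, and $B$ and $\bar B$ are injective. Comparing the lowest and the highest coefficients shows that $\tilde x$ is constant, which proves (10).

**Step 3: changes of factor that preserve the law.** We use a real version of root flipping for moving averages (Lippi and Reichlin, 1994). The matrices $O(w)$ below are standard simple factors of the orthogonal loop group (Donaldson et al., 2011).

Let $F$ be real with $m+2$ columns. Suppose that $a\in\mathbb C^{m+2}$ is a unit vector with $F[0]a=0$ and $a'a=0$. Put
$$O(w)=I+(w^{-1}-1)aa^*+(w-1)\bar aa'.$$
The projections $aa^*$ and $\bar aa'$ are mutually orthogonal and are transposes of each other. Hence $O'O=I$ and $\det O=1$, and $O(w)$ is real orthogonal on the unit circle.

Writing $F[w]a=wu$, we have $F[w]\bar a=\bar u$. Therefore
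$$F[w]O(w)=F[w]+(1-w)(ua^*-\bar ua')=\tilde F[w]$$
for a real matrix $\tilde F$. It satisfies $Q_{\tilde F\tilde F'}=Q_{FF'}$. By Lemma S.3(4),
$$\|\tilde F-F\|\le4|u|\lesssim\|\Pi F\|.\tag{11}$$

This operation can be applied $n$ times, starting from $F_0$. Indeed, after $j<n$ steps we have $F_j[w]=F_0[w]O_j(w)$, where $O_j$ is a Laurent polynomial with degrees in $[-j,j]$. Since $O_j^{-1}=O_j'$ and $\det O_j=1$, its minors of order $m+1$ equal its entries up to sign. By Step 2 and the Cauchy–Binet formula, all minors of order $m+1$ of $F_j[0]$ vanish. Thus $\ker F_j[0]$ has dimension at least two, and it contains a unit vector $a$ with $a'a=0$. Among these vectors we choose one closest to $a_*=(0,\dots,0,1,\mathrm i)'/\sqrt2$.

**Step 4: some factor is far from the truth.** Put $\eta=\max_{0\le j\le n}\|\Pi F_j\|$. We claim that
$$\eta\gtrsim\min\{1,|t_n|\}.\tag{12}$$
In proving this, we may assume that $\eta$ is below a suitable fixed negative power of $P$.

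By (9) and Lemma S.3(4), $|b|\lesssim|\Pi b|\le\eta$. Summing (11) over the steps gives $\|F_j-(\Phi_0,0,0)\|\lesssim\eta$ for all $j$. The smallest singular value of $\Phi_0[0]$ is $\gtrsim1$. For $j<n$, it follows that $\ker F_j[0]$ is a graph $\{(Lt,t):t\in\mathbb C^2\}$ with $\|L\|\lesssim\eta$. By Rouché's theorem, the equation $t'(I+L'L)t=0$ has a solution $t=(1,\tau)'$ with $|\tau-\mathrm i|\lesssim\eta^2$. Thus every chosen vector satisfies $|a-a_*|\lesssim\eta$.

Let $O_*$ be the factor built from $a_*$. All factors are orthogonal on the unit circle, so telescoping gives $\|O_j(w)-O_*(w)^j\|\lesssim\eta$ there. Moreover, $O_*(w)^j\bar a_*=w^j\bar a_*$.

Choose $j\in\{0,\dots,n\}$ to maximize $|t_j|$. By the symmetry of the chain, it also maximizes $|t_l|$ over $|l|\le n$. Let $\phi(w)$ be coordinate $m+1$ of $O_j(w)\bar a_*$. Its coefficients satisfy $|\phi_j-2^{-1/2}|\lesssim\eta$, and $|\phi_l|\lesssim\eta$ for $l\ne j$. Applying (10) to $\xi=F_j\bar a_*$ yields
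$$\eta\ge|\Pi F_j\bar a_*|\ge(P^{-C}-P^C\eta)\,|t_j|\gtrsim|t_n|.$$
This proves (12).

Finally, let $F$ be a factor $F_j$ with $\|\Pi F_j\|=\eta$, and put $\Sigma_1=FF'$. It has rank at most $m+2$, and $Q_{\Sigma_1}=Q_{\Sigma_0+bb'}$. By (8) and (12),
$$\|\Sigma_1-\Sigma_0\|\ge\|\Pi\Sigma_1\Pi\|=\eta^2\gtrsim\min\{1,\kappa\epsilon\}.\qquad∎$$

### S.5 Proof of Theorem 2.2

The proof compares two log determinants, in the manner of the signal-to-noise bounds for feedback systems of Braslavsky et al. (2007). It uses two classical results.

- *The matrix Fejér–Riesz theorem* (Dritschel and Rovnyak, 2010). A matrix trigonometric polynomial of degree one that is positive definite on the unit circle equals $(E_0+wE_1)(E_0+wE_1)^*$ there, for square matrices with $\det(E_0+wE_1)\ne0$ on $|w|\le1$.
- *The Marchenko–Pastur law and its upper edge* (Bai and Silverstein, 2010). Let $Y$ be $P\times m$, with independent real or circular complex centered Gaussian entries of variance $1/P$, and let $m/P\to1$. Then, in probability, $\|Y\|\to2$ and the spectral distributions of $YY^*$ and $Y^*Y$ converge to a law $\mu$. This law has a density on $[0,4]$, and $\int\log x\,d\mu=-1$.

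Put $\epsilon=\kappa^{-\gamma}$, which tends to zero, and write $\|\cdot\|_2=\|\cdot\|_F/\sqrt P$. All statements below hold with probability tending to one.

Apply the first result to $\Phi_0[w]\Phi_0[w]^*+\epsilon I$, and let $F$ be the complex matrix with $F[w]=E_0+wE_1$. Write $\Omega=FF^*=\Sigma_1+\mathrm iT$ with $\Sigma_1$ and $T$ real. Then $\Sigma_1\succeq0$, and $Q_\Omega(z)=Q_{\Sigma_0}(z)+\epsilon|z|^2I$ for real $z$.

Taking real parts gives the required formula for $Q_{\Sigma_1}$. Taking imaginary parts gives $T_{11}=T_{22}=0$ and $T_{21}=-T_{12}$. Bounding a positive semidefinite matrix by its diagonal blocks, we have $\|\Sigma_0\|,\|\Sigma_1\|,\|\Omega\|\le9$.

We first show that $\Omega$ is far from $\Sigma_0$. Put $z_\theta=(\cos\theta,\sin\theta)'$. The mean value property of $\log|\det(E_0+wE_1)|$ gives
$$\log\det E_0E_0^*\ge r\log\epsilon+\frac1\pi\int_0^\pi\log\det\left(\Phi_0(z_\theta)'\Phi_0(z_\theta)\right)d\theta.$$
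For each $\theta$, the integrand has the law of $\sum_{j=r+1}^P\log(\chi_j^2/P)$, with independent terms. After division by $P$, its mean tends to $-1$ and its variance to zero. Therefore
$$P^{-1}\log\det E_0E_0^*\ge-1-\gamma\log2-o(1).\tag{13}$$

The matrix $B_0=\Phi_0[0]$ has circular Gaussian entries of variance $1/(2P)$. Moreover,
$$E_0E_0^*-B_0B_0^*=(\zeta'\otimes I)(\Omega-\Sigma_0)(\bar\zeta\otimes I).$$
For $\tau>0$, monotonicity and concavity of the log determinant give
$$P^{-1}\log\det E_0E_0^*\le P^{-1}\log\det(B_0B_0^*+\tau I)+\|\Omega-\Sigma_0\|_2/\tau.$$
The first term on the right converges to $\int\log(x/2+\tau)\,d\mu$, which decreases to $-1-\log2$ as $\tau\downarrow0$. Fix $\tau$ so that this integral is below $-1-\gamma\log2$. Comparison with (13) gives $\|\Omega-\Sigma_0\|_2\ge c$ for some $c=c(\gamma)>0$.

It remains to show that the imaginary part alone cannot account for this distance. Put $e=\|\Sigma_1-\Sigma_0\|_2$, and let $A_1,A_2$ be the blocks of $\Phi_0$. For $t>0$, define
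$$L=\begin{pmatrix}I_P\\-A_2(A_2'A_2+tI)^{-1}A_1'\end{pmatrix}.$$
Then $\|L\|^2\le1+2/t$ and $\Phi_0'L=t(A_2'A_2+tI)^{-1}A_1'$. Hence
$$\|\Phi_0'L\|_2^2\le h(t)+o(1),\qquad h(t)=4\int\frac{t^2}{(x+t)^2}\,d\mu,$$
and $h(t)\to0$ as $t\downarrow0$.

The lower block of $TL$ is $T_{21}$. Since $L$ is real and $T$ is skew-symmetric,
$$\|T\|_2^2\le2\|TL\|_2^2\le2\|\Omega L\|_2^2\le\frac{18}{P}\operatorname{tr}(L'\Sigma_1L)\le18\{h(t)+(1+2/t)e\}+o(1).$$
Fix $t$ with $18h(t)<c^2/2$. The inequality $c^2\le e^2+\|T\|_2^2$ then bounds $e$ below by a positive constant depending only on $\gamma$. Since $\|\Sigma_0\|_2,\|\Sigma_1\|_2\le9\sqrt2$, the theorem follows. ∎

### S.6 Proof of Theorem 3.1

For part (a), regress each entry of $\mathbf y_i\mathbf y_i'-I_P$ on $q_i$ by least squares. This gives an unbiased estimator $\hat Q$ of the quadratic matrix polynomial $Q_\Sigma$. On $\mathcal S_M$, each response has variance $\lesssim1$, so each estimated coefficient has variance $\lesssim1/(\rho N)$. By Markov's inequality, there is $\delta=P^{C_1}/\sqrt{\rho N}$, with $C_1=C_1(c_0)$, such that
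$$\mathcal C=\Big\{\Sigma\in\mathcal S_M:\sup_{z\in\mathbb R^2,\ |z|=1}\|\hat Q(z)-Q_\Sigma(z)\|\le\delta\Big\}$$
is honest. When $\Sigma_0\in\mathcal C$, every $\Sigma\in\mathcal C$ has $D(\Sigma,\Sigma_0)\le2\delta$. Theorem 2.1(a) and (b) then bound the diameter.

For the lower bounds we use Le Cam's two-point argument. Suppose that $0\preceq Q_{\Sigma_1}(z)-Q_{\Sigma_0}(z)\preceq\epsilon I$ for all real $z$ with $|z|\le1$. Every observation has covariance at least $I_P$ under $\Sigma_0$. The inequality $x-\log(1+x)\le x^2/2$ for $x\ge0$ gives
$$\operatorname{KL}(\mathbb P_{\Sigma_1}\,\|\,\mathbb P_{\Sigma_0})\le NP\epsilon^2/4.$$
If $NP\epsilon^2\le1$, Pinsker's inequality bounds the total variation distance by $0.36$. This has two consequences.

First, a confidence set with coverage $0.9$ at both points contains both of them with $\mathbb P_{\Sigma_0}$-probability at least $1-0.1-0.1-0.36>0.4$.

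Second, in any norm, the open balls of radius $\|\Sigma_1-\Sigma_0\|/2$ around the two points are disjoint. At one of the two points, every estimator therefore misses the corresponding ball with probability at least $(1-0.36)/2>0.3$.

For part (b), take $\Sigma_1$ from Theorem 2.1(c) with $\epsilon=(NP)^{-1/2}$. It belongs to $\mathcal S_M$ by (3), and $\|\Sigma_1-\Sigma_0\|\gtrsim\min\{1,\kappa/\sqrt N\}$. For part (c), take $\Sigma_1$ from Theorem 2.2 and $\epsilon=\kappa^{-\gamma}$. ∎
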